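\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bA}{\hat\beta_A}
\newcommand{\bLS}{\hat\beta_{\mathrm{LS}}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lU}{\lambda_{\mathrm U}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{A Logarithmic Limit on the Improvement in Maximum Risk\\ from Refitting the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

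\begin{document}

\maketitle

\begin{abstract}
We ask how much a second stage refit can reduce the maximum prediction risk of the Lasso when the first stage tuning parameter is deterministic. We first prove an exact identity: the Lasso loss equals its loss under pure noise plus an integral, over rescalings of the signal, of the approximation error of the selected model. For Gaussian noise, standardized designs in general position, and sparse vectors whose \(\ell_1\) norm is at most the noise level, we deduce that no generalized ridge refit divides the maximum risk by more than \(\log n+O(\log p)\), even with a data dependent penalty matrix. At or above the universal tuning level the bound is \(\log n+5\), and it covers every estimator supported on the equicorrelation set. We then construct designs, for \(p\leq n\) with \(\log p/\log\log n\to\infty\), on which least squares refitting attains the factor \((1-o(1))\log n\) against the optimally tuned Lasso. The same identity extends the compatibility lower bound for the Lasso to all refits at these tuning levels, at the cost of a logarithm that cannot be removed.
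\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Lasso \citep{tibshirani1996} shrinks the coefficients that it selects, and it is common to undo part of this shrinkage by refitting. \citet{liu2026generalized} places many such procedures in one family,
\begin{align*}
\bA=\bL+\hat\delta_A,\qquad
\hat\delta_{A,E}=(\Sigma_{n,E}+A^\top A)^{-1}\lL s,\qquad
\hat\delta_{A,-E}=0,
\end{align*}
where \(E\) is the equicorrelation set, \(s\) is its sign vector, and \(A\) is an arbitrary penalty matrix. That paper bounds the expected prediction improvement from below. Here we determine how large the improvement can be when \(A\) is chosen as well as possible.

At a single coefficient vector, refitting can divide the risk by a power of \(n\). We therefore compare maximum risks. Write \(R(\tilde\beta;\Theta)\) for the maximum prediction risk of an estimator over \(\Theta\), let \(\sigma\) be the noise level, and define
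\begin{align}
\Theta_k\coloneqq\{\beta:\|\beta\|_0\leq k,\ \|\beta\|_1\leq\sigma\},
\qquad
\mathcal I_k(X)\coloneqq
\frac{\inf_{\lL}R(\bL;\Theta_k)}{\inf_{\lL,A}R(\bA;\Theta_k)}.
\label{eq:factor}
\end{align}
The two tuning parameters are deterministic and are optimized separately, while \(A\) may be any measurable function of the data. Suppose that the noise is Gaussian, \(k\geq2\) is fixed, \(p\leq n\), and \(\log p/\log\log n\to\infty\). Our main result is
\begin{align}
(1-o(1))\log n\ \leq\ \sup_X\mathcal I_k(X)\ \leq\ \log n+16\log(4p)+7,
\label{eq:main}
\end{align}
where the supremum is over standardized \(n\times p\) designs in general position. The largest possible improvement is thus of order \(\log n\), with leading constant one when \(\log p=o(\log n)\). The upper bound holds for all \(n\), \(p\geq4\), and \(k\geq1\). It becomes \(\log n+5\) if the penalty is Gram proportional, or if the refit uses \(\lL\geq\sigma\sqrt{2(\log p)/n}\). The estimator behind the lower bound meets both restrictions, so under either of them the constant is one throughout the range of~\eqref{eq:main}.

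The reason for the limit is that shrinkage bias at one signal strength is accumulated omitted variable bias from weaker signals in the same direction. A refit can remove the former but not the latter. A large uniform improvement therefore requires the omitted variable bias to be spread over many signal scales, and only logarithmically many scales are available. Our design spreads it evenly over almost all of them.

Two further results follow in the same Gaussian setting. First, \citet{bellec2018noise} showed that a small compatibility constant forces a large Lasso risk. We prove a version of this bound for every refit tuned at or above the universal level, with a logarithmic loss whose order is optimal. Second, on one of our designs least squares refitting has risk \(O(\sigma^2k(\log p)/n)\) at every \(k\)-sparse vector, without a signal strength condition. On the same design the Lasso has risk at least of order \(\sigma^2(\log p)^2/n\) at a \(2\)-sparse vector, however it is tuned.

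Section~\ref{sec:setup} fixes notation and assumptions, and Section~\ref{sec:ray} proves the identity. Section~\ref{sec:limits} derives the limits on improvement. Section~\ref{sec:design} constructs the designs that attain them and compares the results with earlier work.

\section{Setup and Notation}
\label{sec:setup}

We observe
\begin{align*}
y=X\beta_0+\varepsilon,\qquad X\in\mathbb R^{n\times p},
\end{align*}
with \(X\) fixed. The law of \(\varepsilon\) does not depend on \(\beta_0\), and \(\EE\|\varepsilon\|_2^2<\infty\). For \(F\subseteq[p]=\{1,\ldots,p\}\), let \(P_F\) be the orthogonal projection onto the column space of \(X_F\), let \(P_F^\perp=I_n-P_F\), and let \(\Sigma_{n,F}=X_F^\top X_F/n\). The subscript \(-F\) refers to the complement of \(F\). We write \(\|\beta\|_0\) for the number of nonzero entries, \(\log_+x=\max\{\log x,0\}\), and \(\varphi\) and \(\bar\Phi\) for the standard normal density and upper tail. The letters \(c\) and \(C\) denote positive universal constants.

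\begin{definition}[Lasso quantities]
For \(\lL>0\), the Lasso estimator \(\bL\) minimizes
\begin{align*}
\frac1{2n}\|y-X\beta\|_2^2+\lL\|\beta\|_1.
\end{align*}
Its residual, equicorrelation set, and sign vector are
\begin{align*}
r\coloneqq y-X\bL,\qquad
E\coloneqq\{j:|X_j^\top r|=n\lL\},\qquad
s\coloneqq\operatorname{sign}(X_E^\top r).
\end{align*}
\end{definition}

\begin{assumption}[General position]
\label{ass:position}
For each \(j<\min\{n,p\}\), any \(j+2\) columns of \(X\), taken with arbitrary signs, are affinely independent.
\end{assumption}

As in \citet{liu2026generalized}, this assumption is in force throughout. The parameter \(\lL\) is deterministic, except where an infimum over it appears inside an expectation. We use the following known facts.

\begin{proposition}[\citealp{tibshiranitaylor2012,tibshirani2013}]
\label{prop:known}
The Lasso solution is unique, \(\bL\) vanishes outside \(E\), and \(X_E\) has full column rank. The residual \(r\) is the Euclidean projection of \(y\) onto
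\begin{align*}
K\coloneqq\{\rho\in\mathbb R^n:\|X^\top\rho\|_\infty\leq n\lL\}.
\end{align*}
Moreover, \(\langle X\bL,r\rangle=n\lL\|\bL\|_1\) and
\begin{align}
X\bL=P_Ey-d_{E,s},\qquad d_{E,s}\coloneqq\lL X_E\Sigma_{n,E}^{-1}s=P_Er,
\label{eq:closed}
\end{align}
where \(d_{E,s}=0\) if \(E=\varnothing\). If \(\varepsilon\sim N(0,\sigma^2I_n)\), then \(\EE\langle X\bL,\varepsilon\rangle=\sigma^2\EE|E|\).
\end{proposition}

\begin{definition}[Refits and prediction risk]
A \emph{refit} is a measurable estimator \(\tilde\beta=\tilde\beta(y)\) with \(\tilde\beta_{-E}=0\). For any estimator, define
\begin{align*}
R(\tilde\beta;\beta_0)\coloneqq\frac1n\EE\|X(\tilde\beta-\beta_0)\|_2^2,
\qquad
R(\tilde\beta;\Theta)\coloneqq\sup_{\beta_0\in\Theta}R(\tilde\beta;\beta_0).
\end{align*}
\end{definition}

Every generalized ridge estimator \(\bA\) is a refit. The choice \(A=0\) gives the least squares refit \(\bLS\), for which \(X\bLS=P_Ey\). A penalty is \emph{Gram proportional} if \(A^\top A=\tau\Sigma_{n,E}\) for some \(\tau\geq0\), which we allow to depend on the data. The relaxed Lasso \citep{meinshausen2007}, the thresholded Lasso, and best subset selection among the variables in \(E\) are also refits.

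The results of Section~\ref{sec:ray} need no normalization and no specific noise law. From Section~\ref{sec:limits} onward we add the following assumption.

\begin{assumption}[Gaussian noise and standardized columns]
\label{ass:gaussian}
We have \(\varepsilon\sim N(0,\sigma^2I_n)\) with \(\sigma>0\), \(p\geq4\), and \(\|X_j\|_2^2=n\) for every \(j\).
\end{assumption}

The universal tuning level is \(\lU\coloneqq\sigma\sqrt{2(\log p)/n}\).

\section{The Lasso Loss Along a Ray}
\label{sec:ray}

Fix \(\beta_0\) and put \(\mu=X\beta_0\). For \(t\geq0\), apply the Lasso with the same \(\lL\) to
\begin{align*}
y_t\coloneqq t\mu+\varepsilon.
\end{align*}
Let \(r_t\) and \(E_t\) be its residual and equicorrelation set. Its prediction error is
\begin{align*}
v_t\coloneqq X\bL(y_t)-t\mu=\varepsilon-r_t.
\end{align*}

\begin{proposition}[Ray identity]
\label{prop:identity}
For every \(\varepsilon\in\mathbb R^n\) and every \(t\geq0\),
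\begin{align}
\|v_t\|_2^2&=\|v_0\|_2^2+2\int_0^t\|P_{E_x}^\perp(x\mu)\|_2^2\,\frac{dx}{x},
\label{eq:identity}\\
\langle\mu,r_t\rangle&=\langle\mu,r_0\rangle+\int_0^t\|P_{E_x}^\perp\mu\|_2^2\,dx.
\label{eq:identity-two}
\end{align}
\end{proposition}

\begin{proof}
Suppose that two responses have the same signed model \((F,z)\). Any convex combination of their Lasso solutions satisfies the KKT conditions for the same combination of the responses, again with signed model \((F,z)\). There are finitely many signed models, so \([0,\infty)\) is a finite union of intervals on each of which the signed model of \(y_t\) is constant. On such an interval, \eqref{eq:closed} gives
\begin{align}
r_t=P_F^\perp\varepsilon+d_{F,z}+tP_F^\perp\mu,
\qquad
v_t=(P_F\varepsilon-d_{F,z})-tP_F^\perp\mu.
\label{eq:piece}
\end{align}
The two terms in \(v_t\) are orthogonal. In the interior of the interval, therefore,
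\begin{align*}
\frac{d}{dt}\|v_t\|_2^2=2t\|P_F^\perp\mu\|_2^2,
\qquad
\frac{d}{dt}\langle\mu,r_t\rangle=\|P_F^\perp\mu\|_2^2.
\end{align*}
Projection onto \(K\) is continuous, so there are no jumps at the endpoints. Integration proves both identities.
\end{proof}

The squared norm in the integral in~\eqref{eq:identity} is the approximation error of the model selected at the signal \(x\beta_0\). No refit can have a smaller loss. Defining
\begin{align*}
b(t)\coloneqq\frac1n\EE\|P_{E_t}^\perp\mu\|_2^2,
\end{align*}
we obtain, for every refit \(\tilde\beta\),
\begin{align}
R(\bL;\beta_0)=R(\bL;0)+2\int_0^1t\,b(t)\,dt,
\qquad
t^2b(t)\leq R(\tilde\beta;t\beta_0).
\label{eq:expected}
\end{align}
If \(\varepsilon\) and \(-\varepsilon\) have the same law, then \(\EE r_0=0\), because projection onto \(K\) is an odd map. In that case~\eqref{eq:identity-two} and \(r_t\in K\) give
\begin{align}
M(t)\coloneqq\frac1n\EE\langle\mu,r_t\rangle=\int_0^tb(x)\,dx\leq\lL\|\beta_0\|_1.
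\label{eq:M}
\end{align}

\begin{proposition}[Comparison along a segment]
\label{prop:segment}
Let \(\tilde\beta\) be a refit, and let \(B>0\) satisfy \(R(\tilde\beta;t\beta_0)\leq B\) for all \(t\in[0,1]\). Then
\begin{align}
R(\bL;\beta_0)\leq R(\bL;0)+B\left(1+\log_+\frac{\|X\beta_0\|_2^2}{nB}\right).
\label{eq:segment}
\end{align}
If \(\varepsilon\) and \(-\varepsilon\) have the same law, then also
\begin{align}
R(\bL;\beta_0)\leq R(\bL;0)+2B\log\left(1+\frac{\lL\|\beta_0\|_1}{B}\right).
\label{eq:segment-two}
\end{align}
\end{proposition}

\begin{proof}
Let \(S=\|\mu\|_2^2/n\), so that \(b(t)\leq\min\{S,B/t^2\}\) on \((0,1]\). If \(S\leq B\), then \(2\int_0^1tb(t)\,dt\leq B\). Otherwise, splitting the integral at \(t=\sqrt{B/S}\) gives the bound \(B+B\log(S/B)\). Together with~\eqref{eq:expected}, this proves~\eqref{eq:segment}.

For the second bound, let \(\ell=\lL\|\beta_0\|_1\). By Fubini's theorem, \eqref{eq:expected}, and~\eqref{eq:M},
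\begin{align*}
\int_0^1t\,b(t)\,dt
=\int_0^1\!\int_x^1b(t)\,dt\,dx
\leq\int_0^1\min\left\{\ell,\,B\left(\frac1x-1\right)\right\}dx
=B\log\left(1+\frac\ell B\right).
\end{align*}
The last integral is evaluated by splitting at \(x=B/(B+\ell)\).
\end{proof}

\begin{remark}[Slow rates survive refitting]
Suppose that the noise is symmetric and that \(R(\bL;\beta_0)-R(\bL;0)\geq a\lL\|\beta_0\|_1\) for some \(a>0\). By~\eqref{eq:segment-two}, the ratio \(x=\lL\|\beta_0\|_1/B\) satisfies \(ax\leq2\log(1+x)\), so it is bounded in terms of \(a\) alone. Every refit then has risk at least of order \(\lL\|\beta_0\|_1\) somewhere on the segment, and no logarithm is lost.
\end{remark}

\begin{remark}[Why the whole segment is needed]
Let \(e\) and \(h\) be orthonormal, let \(\eta=n^{-1/5}\), and let \(X\) have the two columns \(\sqrt n(\eta e\pm\sqrt{1-\eta^2}\,h)\). Take standard Gaussian noise, \(\lL=n^{-1/2}\), and \(\beta_0=(1/2,1/2)\), so that \(\mu=n^{3/10}e\). Outside an event whose probability decays faster than any power of \(n\), both columns are selected and \(r=n^{1/5}e\). The Lasso risk at \(\beta_0\) is then of order \(n^{-3/5}\), whereas that of \(\bLS\) is of order \(n^{-1}\). Proposition~\ref{prop:segment} shows that such a gain cannot persist at weaker signals.
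\end{remark}

\section{Prediction Improvement: Limits on the Maximum Risk}
\label{sec:limits}

Assumption~\ref{ass:gaussian} holds from now on. To apply Proposition~\ref{prop:segment}, we must control the Lasso risk at the origin.

\subsection{The risk at the origin}

For small \(\lL\), the support restriction alone gives no such control, since the zero estimator is a refit. We use the additional fact that every generalized ridge fit lies in the ball whose diameter joins the Lasso fit to the least squares fit. Indeed, \(X(\bLS-\bL)=d_{E,s}\) and \((\Sigma_{n,E}+A^\top A)\hat\delta_{A,E}=\lL s\), so
\begin{align}
\langle X(\bA-\bL),X(\bLS-\bA)\rangle
=n\,\hat\delta_{A,E}^\top(\lL s-\Sigma_{n,E}\hat\delta_{A,E})
=n\|A\hat\delta_{A,E}\|_2^2\geq0.
\label{eq:ball}
\end{align}
This is a rearrangement of the formula for the gain term in \citet{liu2026generalized}.

\begin{proposition}[Risk under pure noise]
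\label{prop:origin}
The following bounds hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\lL\geq\lU\), then \(R(\bL;0)\leq\sigma^2/(2n)\).
\item If the penalty is Gram proportional, then \(R(\bL;0)\leq R(\bA;0)\).
\item For every measurable choice \(A=A(y)\),
\begin{align*}
R(\bL;0)\leq\frac{\sigma^2}{n}+16\log(4p)\,R(\bA;0).
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(y=\varepsilon\), and write \(v=X\bL\), \(v_A=X\bA\), and \(v_{\mathrm{LS}}=P_E\varepsilon=v+d_{E,s}\).

For (i), note that \(\|v\|_2\) is the distance from \(\varepsilon\) to \(K\), and
\begin{align*}
\PP(\varepsilon\notin K)\leq2p\,\bar\Phi(\sqrt{2\log p})\leq(\pi\log p)^{-1/2}\leq\frac12.
\end{align*}
The Gaussian isoperimetric inequality \citep{borell1975} states that the distance from \(\varepsilon\) to a Borel set of probability at least \(1/2\) exceeds \(\sigma x\) with probability at most \(\bar\Phi(x)\), for every \(x>0\). Hence \(\EE\|v\|_2^2\leq\sigma^2/2\).

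For (ii), Proposition~\ref{prop:known} gives
\begin{align}
\langle v,d_{E,s}\rangle=\langle v,r\rangle=n\lL\|\bL\|_1\geq0.
\label{eq:acute}
\end{align}
Since \(v_A=v+d_{E,s}/(1+\tau)\), we have \(\|v_A\|_2\geq\|v\|_2\).

For (iii), inequality~\eqref{eq:acute} implies \(\|v\|_2^2\leq\langle v,v_{\mathrm{LS}}\rangle\), and hence \(\|v\|_2\leq\|v_{\mathrm{LS}}\|_2\). Expanding~\eqref{eq:ball} then yields
\begin{align*}
\|v\|_2^2\leq\langle v,\varepsilon\rangle=\langle v,v_{\mathrm{LS}}\rangle
\leq\langle v_A,v+v_{\mathrm{LS}}\rangle
\leq2\|v_A\|_2\|P_E\varepsilon\|_2.
\end{align*}
Let \(\bar k=\EE|E|\). The last assertion of Proposition~\ref{prop:known} and the Cauchy--Schwarz inequality give
\begin{align*}
nR(\bL;0)\leq\sigma^2\bar k,
\qquad
\sigma^4\bar k^2\leq4nR(\bA;0)\,\EE\|P_E\varepsilon\|_2^2.
\end{align*}
If \(\bar k\leq1\), the first inequality proves the claim. If \(\bar k>1\), Lemma~\ref{lem:projection} in Appendix~\ref{app:lemmas} gives \(\EE\|P_E\varepsilon\|_2^2\leq4\sigma^2\bar k\log(4p)\). Thus \(\sigma^2\bar k\leq16n\log(4p)R(\bA;0)\), which completes the proof.
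\end{proof}

\subsection{Sparse parameter classes}

\begin{proposition}[Limit on the improvement]
\label{prop:limit}
Let \(k\geq1\) and \(\lL>0\). For every measurable choice of penalty matrix,
\begin{align*}
R(\bL;\Theta_k)\leq\bigl(\log n+16\log(4p)+7\bigr)\,R(\bA;\Theta_k).
\end{align*}
If \(\tilde\beta\) is a Gram proportional refit, or if \(\lL\geq\lU\) and \(\tilde\beta\) is any refit, then
\begin{align*}
R(\bL;\Theta_k)\leq(\log n+5)\,R(\tilde\beta;\Theta_k).
\end{align*}
\end{proposition}

\begin{proof}
Let \(B\) be the maximum risk of the refit under consideration, which we may assume finite. The class \(\Theta_k\) contains the two vectors with first coordinate \(\pm\sigma/\sqrt n\) and all other coordinates zero. Their means are at distance \(2\sigma\), so the two squared errors of any fit sum to at least \(2\sigma^2\). The minimum of the two densities of \(y\) integrates to \(2\bar\Phi(1)\). Consequently,
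\begin{align*}
B\geq2\bar\Phi(1)\frac{\sigma^2}{n}\geq\frac{\sigma^2}{4n}.
\end{align*}
If \(\beta_0\in\Theta_k\), then \(t\beta_0\in\Theta_k\) for \(t\in[0,1]\), and \(\|X\beta_0\|_2^2\leq n\sigma^2\). Inequality~\eqref{eq:segment} therefore gives
\begin{align*}
R(\bL;\Theta_k)\leq R(\bL;0)+B\bigl(1+\log(4n)\bigr).
\end{align*}
Apply the relevant part of Proposition~\ref{prop:origin}, and use \(\sigma^2/n\leq4B\).
\end{proof}

The numerator of \(\mathcal I_k(X)\) is at most the Lasso maximum risk at whichever \(\lL\) the refit uses. Proposition~\ref{prop:limit} therefore proves the upper bound in~\eqref{eq:main}.

\subsection{A compatibility lower bound for all refits}

We next fix a nonempty support \(T\subseteq[p]\) and allow coefficients of any size. The \emph{null space property on \(T\)} means that \(\|z_T\|_1<\|z_{-T}\|_1\) for every nonzero \(z\) with \(Xz=0\). Under this property, define for \(\gamma\in(0,1]\)
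\begin{align*}
D_\gamma(T)\coloneqq\max\left\{
\frac{n(\|u_T\|_1-\|u_{-T}\|_1)^2}{\|Xu\|_2^2}:
u\neq0,\ \|u_{-T}\|_1\leq(1-\gamma)\|u_T\|_1\right\}.
\end{align*}
The denominator is positive on this cone, so the maximum exists by compactness. As \(\gamma\downarrow0\), it increases to \(|T|/\phi^2(1,T)\), where \(\phi(1,T)\) is the compatibility constant in \citet{bellec2018noise}.

\begin{proposition}[Compatibility bound]
\label{prop:compatibility}
Suppose that \(\lL\geq\lU\) and that the null space property holds on \(T\). For every refit \(\tilde\beta\) and every \(\gamma\in(0,1]\),
\begin{align*}
\sup_{\operatorname{supp}(\beta_0)\subseteq T}R(\tilde\beta;\beta_0)
\geq\frac{\lL^2D_\gamma(T)}{8\log(8/\gamma)}.
\end{align*}
\end{proposition}

\begin{proof}
\medskip\noindent\emph{Step 1: Choice of the ray.}
Let \(B\) be the supremum, which we may assume finite, and let \(D=\lL^2D_\gamma(T)\). A coordinate vector shows that \(D_\gamma(T)\geq1\). Thus Proposition~\ref{prop:origin}(i) gives \(R(\bL;0)\leq D/2\). Scale a maximizer \(u\) so that
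\begin{align*}
\frac1n\|Xu\|_2^2=\lL(\|u_T\|_1-\|u_{-T}\|_1).
\end{align*}
Both sides then equal \(D\). Let \(\beta_0\) agree with \(u\) on \(T\) and vanish elsewhere. The cone constraint gives \(\ell\coloneqq\lL\|\beta_0\|_1\leq D/\gamma\).

In the notation of Section~\ref{sec:ray}, let \(G(t)\) be the expected minimum of the Lasso objective for the response \(y_t\). By Proposition~\ref{prop:known},
\begin{align}
G(t)=\frac1n\EE\left[\langle y_t,r_t\rangle-\frac12\|r_t\|_2^2\right]
=\frac1n\EE\max_{\rho\in K}\left[\langle y_t,\rho\rangle-\frac12\|\rho\|_2^2\right].
\label{eq:G}
\end{align}
On each interval in~\eqref{eq:piece}, the derivative of \(r_t\) is orthogonal to \(y_t-r_t\). The first bracket in~\eqref{eq:G} therefore has derivative \(\langle\mu,r_t\rangle\), and \(G(t)=G(0)+\int_0^tM(x)\,dx\).

\medskip\noindent\emph{Step 2: A comparison point.}
Formula~\eqref{eq:G} at \(t=0\), and evaluation of the objective at \(\beta_0-u\) for \(t=1\), give
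\begin{align*}
G(0)=\frac{\sigma^2}{2}-\frac12R(\bL;0),
\qquad
G(1)\leq\frac{\sigma^2}{2}+\frac D2+(\ell-D).
\end{align*}
It follows that
\begin{align}
\int_0^1(\ell-M(t))\,dt\geq\frac D2-\frac12R(\bL;0)\geq\frac D4.
\label{eq:deficit}
\end{align}

\medskip\noindent\emph{Step 3: Large signals.}
By the null space property, \(\beta_0\) minimizes the \(\ell_1\) norm subject to \(X\beta=\mu\). Linear programming duality provides \(\rho\in K\) with \(\langle\mu,\rho\rangle=n\ell\). Hence~\eqref{eq:G} gives \(G(t)\geq t\ell-\|\rho\|_2^2/(2n)\). By~\eqref{eq:M}, the function \(M\) is nondecreasing and takes values in \([0,\ell]\), so \(M(t)\to\ell\) as \(t\to\infty\). Using~\eqref{eq:expected}, we obtain
\begin{align*}
\ell-M(t)=\int_t^\infty b(x)\,dx\leq\min\{\ell,B/t\}.
\end{align*}
Together with~\eqref{eq:deficit}, this shows that \(B>0\) and \(D/4\leq B(1+\log_+(\ell/B))\). With \(x=D/B\),
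\begin{align*}
x\leq4\bigl(1+\log(1/\gamma)+\log_+x\bigr)\leq4\log(8/\gamma)+\frac x2,
\end{align*}
where we used \(\log_+x\leq x/8+\log8-1\). Thus \(x\leq8\log(8/\gamma)\).
\end{proof}

\section{A Multiscale Design Attaining the Limits}
\label{sec:design}

By scaling, we may take \(\sigma=1\) in the construction and in the proofs. We work with
\begin{align*}
Z=X/\sqrt n,\qquad\theta=\sqrt n\,\beta,\qquad\lambda=\sqrt n\,\lL.
\end{align*}
The columns of \(Z\) have unit norm, and the Lasso solution \(\hat\theta_\lambda\) minimizes \(\frac12\|y-Z\theta\|_2^2+\lambda\|\theta\|_1\). The norm constraint in \(\Theta_k\) becomes \(\|\theta\|_1\leq\sqrt n\), and the universal level becomes \(\lambda_*=\sqrt{2\log p}\).

\subsection{Construction}

Fix \(q\in(0,1)\), \(\eta\in(0,1/4]\), and an integer \(m\geq2\) with \(2m+2<p\leq n\). Put \(N=p-2m-2\), and choose orthonormal vectors
\begin{align*}
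e_0,e_1,\ldots,e_m,\quad h_1,\ldots,h_m,\quad f_1,\ldots,f_N
\end{align*}
in \(\mathbb R^n\). For a number \(w_1>0\) specified below, define
\begin{align*}
w_i=w_1q^{i-1},\qquad w=\sum_{i=1}^mw_ie_i,\qquad\alpha=\sqrt{1-\|w\|_2^2}.
\end{align*}
The \(p\) columns of \(Z\) are
\begin{align*}
V=w-\alpha e_0,\qquad e_0,\qquad
U_i^\pm=\eta e_i\pm\sqrt{1-\eta^2}\,h_i\quad(1\leq i\leq m),\qquad
f_1,\ldots,f_N.
\end{align*}
They satisfy
\begin{align}
w=V+\alpha e_0=\sum_{i=1}^m\frac{w_i}{2\eta}(U_i^++U_i^-).
\label{eq:relation}
\end{align}
By Lemma~\ref{lem:parameter}, we can choose \(w_1\) so that the columns are in general position and
\begin{align}
\eta<\sum_{i=1}^mw_i<2\eta,
\qquad
0<\xi\coloneqq\sum_{i=1}^mw_i-\eta(1+\alpha)<(1-q)w_m.
\label{eq:choice}
\end{align}
In particular, \(\|w\|_2\leq1/2\) and \(\alpha\geq1/2\).

Thus \(w\) has a \(2\)-sparse representation and a dense representation of almost the same \(\ell_1\) norm. As a signal grows in the direction \(w\), the Lasso selects the pairs \(U_i^\pm\) one after another. Shrinkage bias accumulates over all the selected pairs, while the omitted part of the signal is only a geometric tail. The columns \(f_j\) prevent the Lasso from avoiding this bias by lowering \(\lambda\).

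Let \(\mathcal W\) be the span of all the \(e_i\) and \(h_i\), and use the subscript \(\mathcal W\) for projection onto it. Both the Lasso and its least squares refit separate into a problem on \(\mathcal W\) and one scalar problem for each \(f_j\). Define
\begin{align*}
\Lambda\coloneqq\lambda_*/\eta,\qquad
\nu\coloneqq\|\varepsilon_{\mathcal W}\|_2,\qquad\text{so that}\quad\EE\nu^2=2m+1.
\end{align*}

\subsection{Risk of the two estimators}

\begin{proposition}[Uniform bound for least squares refitting]
\label{prop:ls}
For this design, with \(\sigma=1\) and \(\lL=\lU\), every \(\beta_0\) with \(\|\beta_0\|_0\leq k\) satisfies
\begin{align*}
nR(\bLS;\beta_0)\leq
\left(\frac{\Lambda+4\sqrt{2m+1}}{\sqrt{1-q^2}}+\sqrt{k+1}\,\Lambda\right)^2
+(k+1)(\lambda_*+1)^2.
\end{align*}
\end{proposition}

\begin{proof}
\medskip\noindent\emph{Step 1: Reduction to planes.}
Let \(\theta_{0,V}\) and \(\hat\theta_V\) be the true and fitted Lasso coefficients of \(V\). The other fitted coefficients solve the Lasso problem without the column \(V\) for the response \(\tilde y=y-\hat\theta_VV\), with the same residual \(r\). This reduced problem separates over the planes \(\operatorname{span}(e_i,h_i)\). Denote components in the \(i\)th plane by the superscript \((i)\). Then \(r^{(i)}\) is the projection of \(\tilde y^{(i)}\) onto the rhombus
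\begin{align*}
\{xe_i+x'h_i:\eta|x|+\sqrt{1-\eta^2}\,|x'|\leq\lambda_*\}.
\end{align*}
In particular, \(\|r^{(i)}\|_2\leq\min\{\Lambda,\|\tilde y^{(i)}\|_2\}\).

The normal cone at the vertex \(\Lambda e_i\) is generated by \(U_i^+\) and \(U_i^-\), so it contains \(ae_i+a'h_i\) whenever \(a\geq|a'|\). Writing \(\tilde y^{(i)}=xe_i+x'h_i\), we conclude that
\begin{align}
|x|\geq\Lambda+|x'|
\quad\Longrightarrow\quad
r^{(i)}=\pm\Lambda e_i
\quad\Longrightarrow\quad
\text{both columns }U_i^\pm\text{ are in }E.
\label{eq:vertex}
\end{align}

\medskip\noindent\emph{Step 2: The omitted planes.}
Partition \([m]\) into three sets. Let \(J_1\) contain the indices for which both columns \(U_i^\pm\) are in \(E\). Let \(J_2\) contain the other indices for which one of these columns has a nonzero true coefficient, so that \(|J_2|\leq k\). Let \(J_3\) contain the rest.

Put \(\vartheta=\theta_{0,V}-\hat\theta_V\). For \(i\in J_3\), we have \(\tilde y^{(i)}=\vartheta w_ie_i+\varepsilon^{(i)}\), and~\eqref{eq:vertex} forces \(|\vartheta|w_i\leq\Lambda+\sqrt2\,\nu\). Summing a geometric series from the smallest index in \(J_3\) gives
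\begin{align*}
\left(\sum_{i\in J_3}\|r^{(i)}\|_2^2\right)^{1/2}
\leq\left(\sum_{i\in J_3}\vartheta^2w_i^2\right)^{1/2}+\nu
\leq\frac{\Lambda+\sqrt2\,\nu}{\sqrt{1-q^2}}+\nu.
\end{align*}
The components of \(r\) along \(e_0\) and in the planes indexed by \(J_2\) have combined norm at most \(\sqrt{k+1}\,\Lambda\). The projection \(P_E^\perp\) annihilates the planes indexed by \(J_1\). The least squares fit is \(y-P_E^\perp r\), so its error on \(\mathcal W\) satisfies
\begin{align*}
\|\varepsilon_{\mathcal W}-P_E^\perp r_{\mathcal W}\|_2
\leq\frac{\Lambda+4\nu}{\sqrt{1-q^2}}+\sqrt{k+1}\,\Lambda.
\end{align*}
Minkowski's inequality now gives the first term of the bound.

\medskip\noindent\emph{Step 3: The orthogonal columns.}
Along each \(f_j\), the refit is hard thresholding at \(\lambda_*\). Its error is at most \(\lambda_*+|\langle f_j,\varepsilon\rangle|\) in absolute value, so each nonzero true coefficient contributes at most \((\lambda_*+1)^2\). Each zero coefficient contributes
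\begin{align*}
2\lambda_*\varphi(\lambda_*)+2\bar\Phi(\lambda_*)\leq\frac{\lambda_*+1}{p}.
\end{align*}
Summing over \(j\) gives the second term.
\end{proof}

For the Lasso, we use a single signal. Let \(t=2\Lambda/w_m\), and let \(\theta^*=\sqrt n\,\beta^*\) have coefficients \(t\) and \(t\alpha\) on \(V\) and \(e_0\), and zeros elsewhere. Then \(Z\theta^*=tw\). Since~\eqref{eq:choice} implies \(w_1>\eta(1-q)\),
\begin{align}
\|\theta^*\|_1\leq2t\leq\frac{4\lambda_*}{\eta^2(1-q)q^{m-1}}.
\label{eq:size}
\end{align}

\begin{proposition}[Lower bound along the entire Lasso path]
\label{prop:path}
Let \(y=Z\theta^*+\varepsilon\) and \(0<\lambda_1\leq\lambda_*\). Let \(N(\lambda_1)\) be the number of indices \(j\) with \(|\langle f_j,\varepsilon\rangle|\geq\lambda_1+1\). For every \(\varepsilon\),
\begin{align*}
\inf_{\lambda>0}\|Z(\hat\theta_\lambda-\theta^*)\|_2^2
\geq\min\left\{N(\lambda_1),\
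\left(\frac{\sqrt{m-1}\,\lambda_1}{\eta}-2\nu\right)_+^2\right\}.
\end{align*}
\end{proposition}

\begin{proof}
If \(\lambda\leq\lambda_1\), soft thresholding leaves an error of at least one in each coordinate counted by \(N(\lambda_1)\).

To treat \(\lambda\geq\lambda_1\), we first solve the noiseless problem at \(\lambda_1\). Put
\begin{align*}
\Lambda_1=\frac{\lambda_1}{\eta},\qquad
\vartheta=\frac{\Lambda_1}{w_m}\left(1-\frac{\xi}{w_m}\right),\qquad
\rho=\lambda_1e_0+\Lambda_1\sum_{i=1}^{m-1}e_i+\vartheta w_me_m.
\end{align*}
By~\eqref{eq:choice}, \(q\Lambda_1<\vartheta w_m<\Lambda_1\), and
\begin{align*}
\langle V,\rho\rangle=\Lambda_1\left(\sum_{i=1}^mw_i-\xi\right)-\alpha\lambda_1=\lambda_1.
\end{align*}
The columns \(e_0\) and \(U_i^\pm\), \(i<m\), also have inner product \(\lambda_1\) with \(\rho\). The other inner products lie in \([0,\lambda_1)\). Furthermore,
\begin{align*}
tw-\rho=(t-\vartheta)V+\bigl((t-\vartheta)\alpha-\lambda_1\bigr)e_0
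+\sum_{i=1}^{m-1}\frac{\vartheta w_i-\Lambda_1}{2\eta}(U_i^++U_i^-).
\end{align*}
All these coefficients are positive, because \(t-\vartheta\geq\Lambda_1/w_m\geq8\lambda_1\), and \(\vartheta w_i\geq\vartheta w_m/q>\Lambda_1\) for \(i<m\). The KKT conditions thus identify \(\rho\) as the noiseless residual, and \(\|\rho\|_2\geq\sqrt{m-1}\,\Lambda_1\).

Projection onto a convex set is \(1\)-Lipschitz. Hence the noisy residual at \(\lambda_1\) satisfies \(\|r_{\mathcal W}\|_2\geq\|\rho\|_2-\nu\). The residual norm of the Lasso problem on \(\mathcal W\) is nondecreasing in \(\lambda\), as one sees by comparing the objectives at two tuning values. The same bound therefore holds for every \(\lambda\geq\lambda_1\). The prediction error on \(\mathcal W\) is \(\varepsilon_{\mathcal W}-r_{\mathcal W}\), whose norm is at least \(\|\rho\|_2-2\nu\).
\end{proof}

\subsection{The exact leading constant}

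\begin{proposition}[The factor \(\log n\) is attained]
\label{prop:sharp}
Fix \(k\geq2\), and let \(n\to\infty\) with \(p\leq n\) and \(\log p/\log\log n\to\infty\). There are standardized designs in general position and vectors \(\beta^*\in\Theta_2\) such that, under \(y=X\beta^*+\varepsilon\),
\begin{align*}
\EE\left[\inf_{\lL>0}\frac1n\|X(\bL-\beta^*)\|_2^2\right]
\geq(1-o(1))(\log n)\,R(\bLS;\Theta_k),
\end{align*}
where \(\bLS\) is computed at \(\lU\).
\end{proposition}

\begin{proof}
Write \(L=\log n\), and take
\begin{align*}
q=\exp(-1/L),\qquad\eta=L^{-2},\qquad m=\lfloor L^2/2-7L\log L\rfloor.
\end{align*}
Since \(p\) exceeds every fixed power of \(L\), we have \(m=o(p)\), and the construction applies for large \(n\). Moreover, \(q^{-m}\leq\sqrt n\,L^{-7}\), \((1-q)^{-1}\leq2L\), and \(\lambda_*\leq\sqrt{2L}\). Thus~\eqref{eq:size} gives \(\|\theta^*\|_1=O(\sqrt n\,L^{-3/2})\), and \(\beta^*\in\Theta_2\) for large \(n\).

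We have \(\sqrt m=o(\Lambda)\) and \((1-q^2)^{-1}\sim L/2\). Proposition~\ref{prop:ls} yields
\begin{align}
nR(\bLS;\Theta_k)\leq(1+o(1))\frac{\Lambda^2L}{2}.
\label{eq:sharp-ls}
\end{align}

Fix \(a\in(0,1/2)\), and put \(\lambda_1=(1-a)\lambda_*\). The variable \(N(\lambda_1)\) is binomial with mean
\begin{align*}
2N\bar\Phi(\lambda_1+1)=p^{1-(1-a)^2+o(1)}.
\end{align*}
This mean exceeds every fixed power of \(L\), whereas \(m\Lambda^2\leq L^7\). By Chebyshev's inequality, \(N(\lambda_1)\geq m\Lambda^2\) with probability tending to one. Also, \(\nu/(\sqrt m\,\Lambda)\to0\) in probability. Proposition~\ref{prop:path} therefore shows that, with probability tending to one,
\begin{align*}
\inf_{\lambda>0}\|Z(\hat\theta_\lambda-\theta^*)\|_2^2\geq(1-2a)^2m\Lambda^2.
\end{align*}
Neither the design nor \(\theta^*\) depends on \(a\). The expectation of the left side is consequently at least \((1-o(1))\Lambda^2L^2/2\). Comparison with~\eqref{eq:sharp-ls} proves the claim.
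\end{proof}

This establishes the lower bound in~\eqref{eq:main}. Because the infimum is inside the expectation, it also applies when the Lasso is tuned by cross validation or by an oracle that knows the loss.

\begin{remark}[Nonzero penalties]
Suppose that \(A^\top A\preceq\tau\Sigma_{n,E}\) for a deterministic \(\tau\). Diagonalizing \(\Sigma_{n,E}^{-1/2}A^\top A\Sigma_{n,E}^{-1/2}\) gives \(\|X(\bA-\bLS)\|_2\leq\tau\|X(\bL-\bLS)\|_2\). At \(\lU\), Minkowski's inequality and Proposition~\ref{prop:limit} then give
\begin{align*}
R(\bA;\Theta_k)\leq\bigl(1+\tau+\tau\sqrt{\log n+5}\bigr)^2R(\bLS;\Theta_k).
\end{align*}
Proposition~\ref{prop:sharp} thus remains valid for all such penalties with \(\tau=o((\log n)^{-1/2})\).
\end{remark}

\subsection{A design on which refitting restores the sparse rate}

With fixed \(q\) and \(\eta\), the refit also has small absolute risk.

\begin{proposition}[Separation of uniform rates]
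\label{prop:rate}
For all sufficiently large \(p\) and every \(n\geq p\), there is a standardized design in general position with the following properties, where \(\bLS\) is computed at \(\lU\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(k\geq1\),
\begin{align*}
\sup_{\|\beta_0\|_0\leq k}R(\bLS;\beta_0)\leq C\frac{\sigma^2k\log p}{n}.
\end{align*}
\item There is \(\beta^*\in\Theta_2\) such that, under \(y=X\beta^*+\varepsilon\),
\begin{align*}
\EE\left[\inf_{\lL>0}\frac1n\|X(\bL-\beta^*)\|_2^2\right]\geq c\frac{\sigma^2(\log p)^2}{n}.
\end{align*}
\item The null space property holds on \(T=\operatorname{supp}(\beta^*)\), and for some \(\gamma\leq p^{-c}\),
\begin{align*}
\sup_{\operatorname{supp}(\beta_0)\subseteq T}R(\bLS;\beta_0)\leq C\frac{\lU^2D_\gamma(T)}{\log(8/\gamma)}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(q=1/2\), \(\eta=1/4\), and \(m=\lfloor(\log p)/2\rfloor\). Then \(\Lambda=4\lambda_*\), and (i) follows from Proposition~\ref{prop:ls}.

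By~\eqref{eq:size}, \(\|\theta^*\|_1\leq64\lambda_*p^{(\log2)/2}\leq\sqrt n\) for large \(p\). Apply Proposition~\ref{prop:path} with \(\lambda_1=\lambda_*/2\). The binomial variable \(N(\lambda_1)\) has mean \(p^{3/4+o(1)}\), and \(\nu/(\sqrt m\,\lambda_*)\to0\) in probability. With probability tending to one, the lower bound in that proposition is at least \(m\lambda_*^2\). This proves (ii).

The null space of \(Z\) is spanned by the relation~\eqref{eq:relation}. The null space property on \(T\) is therefore the inequality \(1+\alpha<\sum_iw_i/\eta\), which holds by~\eqref{eq:choice}. Let \(u\) have coefficients \(1\) and \(\alpha\) on \(V\) and \(e_0\), coefficient \(-(w_i-w_m)/(2\eta)\) on each of \(U_i^\pm\), and zeros elsewhere. Then
\begin{align*}
Zu=w_m\sum_{i=1}^me_i,\qquad
\|u_T\|_1-\|u_{-T}\|_1=\frac{mw_m-\xi}{\eta}\geq\frac{(m-1)w_m}{\eta}\geq2^{-m}.
\end{align*}
Since \(\|u_T\|_1\leq2\), the vector \(u\) is admissible for \(\gamma=2^{-m-1}\). Hence
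\begin{align*}
D_\gamma(T)\geq\frac{(m-1)^2}{m\eta^2}\geq4m\geq\log(8/\gamma).
\end{align*}
Part (iii) now follows from (i) with \(k=2\).
\end{proof}

\begin{remark}
The design contains at least \(p/2\) orthogonal columns. For \(k\leq\sqrt p\), the rate in (i) is therefore the minimax rate over all estimators; see \citet{raskutti2011}. Part (iii) shows that the logarithm in Proposition~\ref{prop:compatibility} has the right order.
\end{remark}

\subsection{Relation to the literature on refitting and Lasso lower bounds}

\citet{liu2026suboptimality,liu2026generalized} gives sufficient conditions for ridge corrections to improve prediction, and the first of these papers shows that a constant fraction of the loss can be removed on a suitable event. \citet{belloni2013} prove that least squares refitting retains the Lasso rate under eigenvalue conditions, and improves it when selection is sufficiently accurate. Other upper bounds for refits appear in \citet{lederer2013} and \citet{chzhen2019}. Our results limit the improvement of all penalty matrices at once, and exhibit an unbounded improvement that is uniform over a sparse class, including its weak signals.

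The closest lower bounds concern the Lasso itself. \citet[Proposition~2.1]{bellec2018noise} proves that its loss is never smaller than its loss under pure noise, and~\eqref{eq:identity} evaluates the difference exactly. Theorem~3.1 of that paper gives the lower bound \(\lL^2|T|/\phi^2(1,T)\) for the maximum Lasso risk on a support \(T\) with \(\phi(1,T)>0\); see also \citet{vandegeer2018}. The comparison point \(\beta_0-u\) in the proof of Proposition~\ref{prop:compatibility} is taken from Bellec's argument. That argument detects shrinkage bias at very large signals, which refitting can remove. Propositions~\ref{prop:compatibility} and~\ref{prop:rate}(iii) show how much of the bound remains afterwards. In particular, it does not extend to refits with only a constant factor lost.

Differentiation along a scaling was used by \citet{mikkelsen2018}, who express the degrees of freedom of least squares refitting through the derivative of the expected model size in the tuning parameter. Blocks of nearly collinear columns are an established way to amplify Lasso bias; see \citet{candesplan2009} and \citet{zhang2017}, and \citet{dalalyan2017} for another design forcing a slow rate. Designs whose active columns are combinations of inactive columns plus an orthogonal term are studied by \citet{vandegeer2017}. Our construction combines these devices with geometric weights, which keep the approximation error small at every signal strength.

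\section{Conclusion}

The excess loss of the Lasso over its loss under pure noise is an integral of errors that no refit can avoid. In the Gaussian setting of~\eqref{eq:main}, the greatest improvement in maximum risk available from generalized ridge refitting is consequently of order \(\log n\), and least squares refitting already attains this order. The leading constant is one when \(\log p=o(\log n)\), when the penalty is Gram proportional, or when the first stage is tuned at or above the universal level. For arbitrary penalties below that level, with \(p\leq n\) growing polynomially, our bounds place the constant between \(1\) and \(17\) but do not determine it. The upper bounds also do not cover refits whose first stage tuning parameter is selected from the same response.

\appendix

\section{Proofs of Technical Lemmas}
\label{app:lemmas}

The first lemma is a standard exponential moment bound for a selected subspace. The second justifies the choice of \(w_1\) in Section~\ref{sec:design}.

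\begin{lemma}[Noise in a selected subspace]
\label{lem:projection}
If \(\varepsilon\sim N(0,\sigma^2I_n)\) and \(E\subseteq[p]\) is any random set, then
\begin{align*}
\EE\|P_E\varepsilon\|_2^2\leq4\sigma^2\bigl(\log(\sqrt2\,p)\,\EE|E|+1\bigr).
\end{align*}
If \(\EE|E|\geq1\), the right side is at most \(4\sigma^2\log(4p)\,\EE|E|\).
\end{lemma}

\begin{proof}
For deterministic \(F\), the chi-squared moment generating function gives
\begin{align*}
\EE\exp\left(\frac{\|P_F\varepsilon\|_2^2}{4\sigma^2}\right)\leq2^{|F|/2}.
\end{align*}
Apply Jensen's inequality, and bound the term indexed by \(E\) by the sum over all \(F\):
\begin{align*}
\exp\left(\EE\left[\frac{\|P_E\varepsilon\|_2^2}{4\sigma^2}-|E|\log(\sqrt2\,p)\right]\right)
\leq\sum_{F\subseteq[p]}p^{-|F|}=\left(1+\frac1p\right)^p\leq\exp(1).
\end{align*}
Taking logarithms proves the first claim. The second follows from \(1+\log\sqrt2\leq\log4\).
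\end{proof}

\begin{lemma}[Choice of the geometric weights]
\label{lem:parameter}
For every \(q\in(0,1)\), \(\eta\in(0,1/4]\), and \(m\geq2\), there is \(w_1>0\) such that~\eqref{eq:choice} holds and the columns of \(Z\) are in general position.
\end{lemma}

\begin{proof}
Let \(w_1\) increase from zero until \(\sum_iw_i=2\eta\). On this range \(\|w\|_2\leq1/2\), so \(\alpha\) is well defined. The quantity \(\xi\) is continuous and strictly increasing, starts at \(-2\eta\), and ends at \(\eta(1-\alpha)>0\). It therefore has an interior zero, at which \(\eta<\sum_iw_i<2\eta\). Condition~\eqref{eq:choice} holds on an open interval immediately to the right of this zero.

The columns other than \(V\) are linearly independent. Hence the null space of \(Z\) is spanned by the vector \(z\) with entries \(1\) and \(\alpha\) on \(V\) and \(e_0\), entries \(-w_i/(2\eta)\) on \(U_i^\pm\), and zeros elsewhere. An affine dependence among signed columns would force a signed sum of all the entries of \(z\) to vanish. This means that
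\begin{align*}
1\pm\alpha=\omega w_1
\end{align*}
for some \(\omega\) in a finite set that depends only on \(q\), \(\eta\), and \(m\). Put \(Q=\sum_{i=1}^mq^{2(i-1)}\), so that \(\alpha^2=1-Qw_1^2\). The displayed equation implies \((\omega w_1-1)^2=1-Qw_1^2\), and thus \(w_1=2\omega/(\omega^2+Q)\). Only finitely many values of \(w_1\) are excluded, and any other point of the interval has the required properties.
\end{proof}

\end{document}
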